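# The Price of Tokenizer Mismatch in Language Model Distillation

Claude

*Autonomous unpublished manuscript*

## Abstract

A student language model (LM) can learn from a teacher's next-token probabilities much faster than from sampled text. We determine how much of this advantage survives when the two models use different Byte-Pair Encoding (BPE) tokenizers. The answer is governed by the *delay* $D$ of the student's tokenizer, which is one more than the number of trailing tokens that appended text can change. We analyze a loss that reduces both models to a common alphabet and costs one evaluation of each model per symbol. For every differentiable student, its gradient on teacher-generated text has the same mean as the gradient obtained by converting the teacher exactly to the student's vocabulary. The mean-square difference between the two is at most proportional to the current KL divergence, with a factor that depends only on $D$ and the size of the student's token gradients. For log-linear students of radius $R$ and smoothness $\Lambda$, we prove that the minimax number of teacher evaluations needed to reach per-symbol divergence $\varepsilon$ is

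$$\Theta\Big(\frac{\Lambda R^2}{\varepsilon}\,\min\Big\{D,\frac1\varepsilon\Big\}\Big).$$

The lower bound holds for all adaptive methods, even when the vocabularies differ in one merge. Exact conversion is therefore unnecessary for the optimal rate, but deleting one merge can erase the whole advantage of soft labels over fine-tuning.

## 1 Introduction

Knowledge distillation (Hinton et al., 2015) trains a student on a teacher's predicted distributions. Compared with supervised fine-tuning (SFT) on teacher samples (Kim & Rush, 2016), it has a clear statistical advantage. The noise in the SFT gradient persists even when the student is perfect, whereas the noise in the distillation gradient vanishes as the student approaches the teacher. In convex models, this improves the cost of reaching error $\varepsilon$ from order $1/\varepsilon^2$ to order $1/\varepsilon$. The argument assumes that both models predict the same tokens.

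Consider a student whose tokenizer first merges `b,c` and then merges `a,b`. It encodes `abd` as `[ab, d]` and `abc` as `[a, bc]`. Its first token thus carries information about the third letter, which a byte-level teacher predicts only later. Chains of such merges push the relevant information far into the future, and the correct soft label becomes an average over many continuations.

Phan et al. (2025b) approach this problem by converting the teacher to the student's vocabulary. Their conversion takes one model evaluation per token when the student's merges are an initial segment of the teacher's. Otherwise it uses a recursion whose cost bound is exponential in the number $k$ of merges to be rebuilt, and their experiments approximate a few probabilities per position. Conversion, however, is only a means of training the student. We ask directly how many teacher evaluations distillation needs when the tokenizers differ, allowing any method. Table 1 gives the answer. The price of the mismatch is the delay $D\le k+1$, capped by the cost of discarding the probabilities.

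| Supervision | Minimax number of teacher evaluations |
|---|---|
| Probabilities, shared tokenizer | $\Theta(\Lambda R^2/\varepsilon)$ |
| **Probabilities, delay at most $D$** | $\Theta\big((\Lambda R^2/\varepsilon)\min\{D,1/\varepsilon\}\big)$ |
| Sampled text only | $\Theta(\Lambda R^2/\varepsilon^2)$ |

*Table 1: Cost of distilling a log-linear student (Section 4.3). The first and last rows follow from standard arguments. The middle row is new.*

Our contributions are the following.

1. For arbitrary differentiable students, we show that distillation on a common alphabet reproduces the gradient of exact conversion, up to mean-zero noise that vanishes with the KL divergence (Theorem 1). A second bound depends only on the delays that occur in the teacher's text (Theorem 2).
2. For log-linear students, we deduce that the fast rate of distillation holds for every pair of BPE tokenizers, with an overhead linear in the delay (Theorem 3).
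3. We prove a matching lower bound for every way of querying the teacher and every training objective (Theorem 4).

## 2 Background

**Notations.** Let $\mathcal A$ be a finite alphabet containing `EOS`. A BPE vocabulary is specified by an ordered list of merges. Encoding applies them in order, each by one left-to-right scan, and `EOS` takes part in no merge. We do not model pre-tokenization. We write $s_{i:j}$ for a slice of a sequence and $|s|$ for its length. Norms are Euclidean and logarithms are natural.

An encoding is *valid* if decoding and re-encoding leaves it unchanged. We use the following known property (Berglund & van der Merwe, 2023; Phan et al., 2025a).

**Fact 1.** *Every prefix of a valid encoding is valid.*

Indeed, no merge crosses a boundary that survives to the end. To the left of that boundary, each scan acts as if the string ended there.

**Language Models.** The teacher uses a vocabulary $\mathcal V_\alpha$ and the student uses $\mathcal V_\beta$. Both receive a prompt $z$ drawn from a known distribution, and the response is tokenized separately from the prompt. We usually suppress $z$, and all expectations include it. As in Phan et al. (2025b), the teacher generates only valid encodings. We write $P$ for the law of its text.

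The student's probabilities $Q_\theta(t\mid e)$ are differentiable in $\theta\in\mathbb R^d$. Their support does not depend on $\theta$ and includes the encoding of every text the teacher can produce. The student may put mass on invalid encodings.

**Cost.** One *evaluation* returns a model's whole next-token distribution at one context, in its own vocabulary. A context can be evaluated only after all its proper prefixes have been. Prompts are free. This counts the token positions that a transformer processes when it has an unlimited key-value cache.

## 3 Delay Structure in Byte-Pair Encoding

We first place both models on one probability space. We then measure how far the student's tokens lag behind the text.

### 3.1 Common Relative Alphabet

Following Phan et al. (2025b), we write $\mathcal V'\preceq\mathcal V$ when the merges of $\mathcal V'$ are an initial segment of those of $\mathcal V$. In that case $\mathcal V'$ is a *relative alphabet* of $\mathcal V$.

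**Definition 1 (Common Relative Alphabet).** Let $\mathcal V_\gamma$ be the largest vocabulary with $\mathcal V_\gamma\preceq\mathcal V_\alpha$ and $\mathcal V_\gamma\preceq\mathcal V_\beta$. Its elements are called *symbols*. The map $\mathrm{enc}$ applies the remaining merges of $\mathcal V_\beta$ to a sequence of symbols, and $\mathrm{dec}$ undoes them.

At worst, $\mathcal V_\gamma=\mathcal A$. We identify a text with its valid sequence of symbols, and we assume that the teacher's texts have at most $H$ symbols, including `EOS`.

**Definition 2 (Runs).** Stop the student at its first token that is `EOS` or that makes the encoding invalid. In the second case, rename this token $t$ as $\bot_t$, a new symbol that never merges. If neither happens within $H$ tokens, force an `EOS`. Then pad with `EOS` forever. The resulting sequence $t_1t_2\cdots$ is a *run*. We write $x_1x_2\cdots$ for its decoded symbols and $T_h$ for the number of symbols in $t_{1:h}$.

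There are finitely many runs, and each satisfies $\mathrm{enc}(x_{1:T_h})=t_{1:h}$. Both $P$ and $Q_\theta$ are now laws on runs. Let $P^\gamma(s)$ and $Q^\gamma_\theta(s)$ be the probabilities that the symbols begin with $s$. They are given by the full-to-subset formula of Phan et al. (2025b) and Chijiwa et al. (2025), which we restate for runs.

**Lemma 1.** *Let $s$ be a nonempty prefix of a text, with $|s|\le H$. Then*

$$Q^\gamma_\theta(s)=\sum_{j=0}^{|s|-1}\ \sum_{t\in C_j(s)}Q_\theta\big(\mathrm{enc}(s_{1:j})\cdot t\big),\tag{1}$$

*where $C_j(s)$ contains the tokens $t$ such that $\mathrm{enc}(s_{1:j})\cdot t$ is valid and $\mathrm{dec}(t)$ begins with $s_{j+1:|s|}$. The same formula holds for the teacher with its own encoder. All next-symbol probabilities along a text $x$ can be computed from $|x|$ evaluations of each model.*

*Proof.* Partition the runs according to the token that covers the last symbol of $s$ and the number $j$ of symbols before that token. The earlier tokens form a valid encoding, so they equal $\mathrm{enc}(s_{1:j})$. This gives (1). Along $x$, only the contexts $\mathrm{enc}(x_{1:j})$ with $0\le j<|x|$ are needed. This set is closed under prefixes by Fact 1. ∎

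### 3.2 Delay

**Definition 3 (Delay).** The *delay* is the least integer $D\ge1$ with the following property. Whenever $s$ and $ss'$ are valid sequences of symbols, $\mathrm{enc}(ss')$ begins with all but the last $D-1$ tokens of $\mathrm{enc}(s)$.

**Example 1.** If $\mathcal V_\beta\preceq\mathcal V_\alpha$, then $\mathrm{enc}$ is the identity and $D=1$. The student of Section 1, paired with a byte-level teacher, has $D=2$.

We also need a version of this notion for one token of one run.

**Definition 4 (Opening and Settling Times).** Token $h$ *opens* at the first time $\sigma_h$ at which $\mathrm{enc}(x_{1:\sigma_h})$ has $h-1$ tokens. It *settles* at the first time $\tau_h\ge\sigma_h$ at which all runs beginning with $x_{1:\tau_h}$ share their first $h$ tokens. Its *lifetime* is $\ell_h=\tau_h-\sigma_h$.

**Lemma 2.** *If $\mathcal V_\beta$ has $k$ merges beyond $\mathcal V_\gamma$, then $D\le k+1$. On every run,*

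$$\sigma_h<\sigma_{h+1},\qquad \sigma_h\le T_{h-1},\qquad \tau_h\le\sigma_{h+D}.$$

*Proof.* See Appendix A. The first claim is a form of the lookahead bound of Berglund & van der Merwe (2023). ∎

## 4 Cross-Tokenizer Distillation at the Optimal Rate

### 4.1 Problem Setup

The objective is $F(\theta)=\mathrm{KL}(P\,\|\,Q_\theta)$. Let $P^\beta(\cdot\mid e)$ be the teacher's next-token distribution after exact conversion to $\mathcal V_\beta$. For a text $x\sim P$ with student tokens $t_1,t_2,\dots$, consider three losses:

$$\begin{aligned}
\mathcal L_{\rm SFT}&=-\textstyle\sum_h\log Q_\theta(t_h\mid t_{1:h-1}),\\
\mathcal L_\beta&=\textstyle\sum_h \mathrm{KL}\big(P^\beta(\cdot\mid t_{1:h-1})\,\|\,Q_\theta(\cdot\mid t_{1:h-1})\big),\\
\mathcal L_\gamma&=\textstyle\sum_i \mathrm{KL}\big(P^\gamma(\cdot\mid x_{1:i})\,\|\,Q^\gamma_\theta(\cdot\mid x_{1:i})\big).
\end{aligned}$$

Write $g_{\rm SFT}$, $g_\beta$ and $g_\gamma$ for their gradients in $\theta$. By the chain rule for KL divergence, all three have mean $\nabla F(\theta)$, so they differ only in their noise. The gradient $g_\beta$ is the one that a shared tokenizer or exact conversion would provide. The gradient $g_\gamma$ costs at most $H$ evaluations of each model.

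**Algorithm Overview.** Algorithm 1 is stochastic gradient descent (SGD) on $\mathcal L_\gamma$. It moves both models down to $\mathcal V_\gamma$ and never converts upward. The student keeps its own vocabulary and gains no parameters.

> **Algorithm 1: Common-Alphabet Distillation**
>
> **Input:** step size $\eta$, radius $R$, number of texts $n$. Set $\theta_1=0$.
>
> For $j=1,\dots,n$:
> 1. Draw a prompt. Sample $x\sim P$ symbol by symbol using Lemma 1, and store each $P^\gamma(\cdot\mid x_{1:i})$.
> 2. Evaluate the student at the contexts $\mathrm{enc}(x_{1:i})$ and form $Q^\gamma_{\theta_j}(\cdot\mid x_{1:i})$ by (1).
> 3. Differentiate $\mathcal L_\gamma$ through (1). Let $\theta_{j+1}$ be the projection of $\theta_j-\eta g_\gamma$ onto $\{\|\theta\|\le R\}$.
>
> **Return** the average of $\theta_1,\dots,\theta_n$.

### 4.2 Comparison with Exact Conversion

Let $\psi_h=\nabla\log Q_\theta(t_h\mid t_{1:h-1})$, with $\psi_h=0$ for forced and padding tokens. Fix $\theta$. Let $G$ bound $\|\psi_h\|$, and let $B$ bound the norm of any sum of at most $D$ consecutive $\psi_h$. Both bounds range over all prompts and all runs of positive student probability. One can always take $B\le DG$.

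**Theorem 1.** *For every pair of BPE vocabularies, every teacher and every differentiable student,*

$$\mathbb E[g_\gamma-g_\beta]=0,\qquad \mathbb E\|g_\gamma-g_\beta\|^2\le 4224\,B^2\,F(\theta).$$

*Proof.* See Appendix C. ∎

The factor in front of $F$ does not involve the vocabulary sizes, the token lengths or the text length. We have not optimized the constant.

The difficulty in the proof is that, before a token settles, the student's belief about it can swing back and forth many times, and each swing contributes to $g_\gamma$. Bounding these contributions one at a time loses a factor equal to the number of symbols involved. The next inequality removes that factor.

**Lemma 3 (Drift Inequality).** *Let $P\ll Q$ be laws on a finite space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$. Let $\kappa_i$ be the KL divergence of $P(\cdot\mid\mathcal F_i)$ from $Q(\cdot\mid\mathcal F_i)$, both restricted to $\mathcal F_{i+1}$. Let $(M_i)$ be a vector-valued $Q$-martingale with $\|M_i\|\le B$. Suppose $\chi_i\in\{0,1\}$ is $\mathcal F_i$-measurable and $M_{i+1}=M_i$ whenever $\chi_i=0$. Then*

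$$\mathbb E_P\Big\|\sum_{i<n}\mathbb E_P[M_{i+1}-M_i\mid\mathcal F_i]\Big\|^2\le 352\,B^2\ \mathbb E_P\sum_{i<n}\chi_i\kappa_i .$$

*Proof.* See Appendix B. ∎

The delay of a tokenizer may be attained only on unusual strings. The loss $\mathcal L_\gamma$ adapts to this without any tuning.

**Theorem 2.** *For every integer $L\ge1$,*

$$\mathbb E\|g_\gamma-g_\beta\|^2\le 2816\,G^2L^2F(\theta)+36\,G^2\sum_{h\le H}\mathbb E_P\big[\ell_h^3\,\mathbf 1\{\ell_h>L\}\big].$$

*Proof.* See Appendix C. ∎

**Remark 1.** Suppose $P(\ell_h>j)\le 2e^{-j/\bar\ell}$ for all $h$ and $j$, where $\bar\ell\ge1$. Then Theorem 2 gives the bound $O(G^2L^2F)$ with $L=O(\bar\ell\log(2+H\bar\ell/F))$, whatever the worst-case delay.

**Remark 2.** Many analyses of SGD, including nonconvex ones (Khaled & Richtárik, 2023), apply to any unbiased gradient with $\mathbb E\|g\|^2\le aF+b$. If $g_\beta$ satisfies this condition, then by Theorem 1 so does $g_\gamma$, with constants $2a+O(B^2)$ and $2b$.

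### 4.3 The Number of Teacher Evaluations

To obtain matching bounds, we turn to log-linear students. They model the fine-tuning of a pretrained LM $\pi$ whose logits are linearized in the parameters.

**Definition 5 (Log-Linear Student).** A student is *log-linear with smoothness $\Lambda$* if

$$Q_\theta(t\mid z,e)\propto\pi(t\mid z,e)\exp\langle\theta,\phi(z,e,t)\rangle$$

and, for every prompt, every run of positive probability and every vector $v$,

$$\sum_h\max_t\,\langle v,\phi(z,t_{1:h-1},t)\rangle^2\le\Lambda\|v\|^2.\tag{2}$$

The sum omits forced and padding steps, and the maximum is over the support of $\pi$. The dimension $d$ is unrestricted.

**Definition 6 (Distillation Task).** An *instance* consists of two vocabularies, a prompt distribution and a log-linear student with smoothness $\Lambda$. The learner knows the instance. It is promised that the teacher satisfies $F(\theta^\star)\le\varepsilon H/4$ for some $\|\theta^\star\|\le R$. It evaluates the teacher adaptively and outputs any model $\widehat Q$, not necessarily log-linear. It *succeeds* if $\mathbb E\,\mathrm{KL}(P\|\widehat Q)\le\varepsilon H$ for every teacher that keeps the promise.

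Let $N^\star(D)$ be the least number of evaluations that suffices for success on every instance of delay at most $D$. From here on we assume

$$H\ge2,\qquad 0<\varepsilon\le 1/2304,\qquad \Lambda R^2\ge48\,\varepsilon H.$$

The last condition says that a budget of $\Lambda R^2/\varepsilon$ evaluations pays for at least a constant number of texts.

**Theorem 3 (Upper Bounds).** *With a suitable step size, projected SGD succeeds using*

- *(a) $O(\Lambda R^2/\varepsilon)$ exactly converted distributions, with $g_\beta$;*
- *(b) $O(D\Lambda R^2/\varepsilon)$ teacher evaluations, with $g_\gamma$ (Algorithm 1);*
- *(c) $O(\Lambda R^2/\varepsilon^2)$ teacher evaluations, with $g_{\rm SFT}$.*

*Proof.* See Appendix D. ∎

**Theorem 4 (Lower Bounds).**

- *(a) Let $9\le D\le H$. There is an instance of delay at most $D$, in which $\mathcal V_\beta$ is $\mathcal V_\alpha$ with one merge deleted, where success requires $\Omega\big((\Lambda R^2/\varepsilon)\min\{D,1/\varepsilon\}\big)$ evaluations.*
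- *(b) If the promise is strengthened to $F(\theta^\star)=0$, part (a) holds with $\min\{D,\varepsilon^{-1/2}\}$ in place of $\min\{D,1/\varepsilon\}$.*
- *(c) There is an instance with $\mathcal V_\alpha=\mathcal V_\beta$ where success requires $\Omega(\Lambda R^2/\varepsilon)$ evaluations. On this instance, a learner that sees only sampled texts needs $\Omega(\Lambda R^2/\varepsilon^2)$ sampled tokens.*

*Proof.* See Appendix E. ∎

Combining the two theorems, and using Theorem 4(c) for $D\le8$, gives our main result.

**Corollary 1.** *For $1\le D\le H$, with absolute constants,*

$$N^\star(D)=\Theta\Big(\frac{\Lambda R^2}{\varepsilon}\min\Big\{D,\frac1\varepsilon\Big\}\Big).$$

### 4.4 A Hard Pair of Vocabularies

We now describe the vocabularies behind Theorem 4(a) and (b). Fix $r\ge1$ and let $m=4r+4$. A *segment* has $m$ slots, and different slots use different letters. For $l=1,\dots,r$, slot $2l+2$ has two letters, indexed by $u_l\in\{\pm1\}$. Slot $m$ has two letters, indexed by $y\in\{\pm1\}$. Every other slot has one letter.

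The teacher's list contains, for $p=m-1,m-2,\dots,1$ in this order, all merges of a letter of slot $p$ with a letter of slot $p+1$. Its first merge is the one that involves the letter $y=-1$. The student's list omits this first merge. In terms of slots, the encodings are as follows.

| Model | Encoding of a segment |
|---|---|
| Teacher, either $y$ | $(1,2)\,(3,4)\cdots(m-1,m)$ |
| Student, $y=+1$ | $(1,2)\,(3,4)\cdots(m-1,m)$ |
| Student, $y=-1$ | $(1)\,(2,3)\cdots(m-2,m-1)\,(m)$ |

Here $\mathcal V_\gamma=\mathcal A$. Any string splits into maximal stretches of consecutive slots. These are encoded independently and have at most $m$ letters each. Appended text affects only the last stretch, so the delay is at most $4r+5$.

The teacher generates $u$ and then $y$. The student's first token already determines $y$, so the student generates $y$ and then $u$. We will take the teacher to be a logistic regression and the student to be the corresponding naive Bayes model, the pair studied by Ng & Jordan (2001). In the student's order, the soft labels along one segment carry information about $r$ parameters. In the teacher's order, they reveal one linear combination of them.

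**Remark 3.** The student has $k=6r+3$ merges. Together with Lemma 2, this shows that the worst-case price of $k\le H$ unshared merges is of order $\min\{k,1/\varepsilon\}$. Deleting merges from the end of a list costs nothing, since then $D=1$. Deleting the first merge can leave every method no better than SFT, up to a constant.

**Remark 4.** The construction also works over a fixed alphabet. Write each letter as `#` followed by a binary word of fixed length. Begin both lists with the merges that build these words from left to right. The words become symbols of $\mathcal V_\gamma$, and the proofs are unchanged.

## 5 Related Work

**Cross-Tokenizer Scoring.** Phan et al. (2025a), Vieira et al. (2025) and Hayase et al. (2025) convert tokenized LMs to bytes. Chijiwa et al. (2025) and Phan et al. (2025b) extend this to sub-vocabularies, and the latter also give the exact upward recursion. Snæbjarnarson et al. (2026a; 2026b) compute and estimate prefix probabilities under general transducers. These works concern the cost of a probability, while we study the cost of training a student. Theorem 4 applies to any training procedure that obtains its teacher signal from such conversions, whether exact or approximate.

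**Cross-Tokenizer Distillation.** Existing objectives use optimal transport (Boizard et al., 2025), aligned chunks (Minixhofer et al., 2025), shared continuations (Sun et al., 2026; Yang et al., 2026) or byte prefixes (Wang et al., 2026). The idea of meeting on a common alphabet is not ours. Hayase et al. (2025) suggest byte-level distillation, and Chijiwa et al. (2025) ensemble models on a common vocabulary. The closest method is that of Singh et al. (2026), who convert the teacher to bytes and train an auxiliary byte head on the student. Algorithm 1 instead marginalizes the student's own output, which makes its gradient unbiased for $F$. To our knowledge, no earlier work determines the rate of cross-tokenizer distillation or proves a lower bound for it.

**Theory of Soft Labels.** For a shared output space, the statistical benefit of soft labels is studied by Menon et al. (2021), Safaryan et al. (2023), Zhao & Zhu (2024) and Xie et al. (2026). The passage from a self-bounded gradient to a fast rate in Appendix D is the argument of Srebro et al. (2010). The proof of Lemma 3 combines the Donsker–Varadhan inequality with an energy estimate of the kind used for BMO martingales (Kazamaki, 1994). Right-to-left chains of merges appear in the lookahead analysis of Berglund & van der Merwe (2023). Using a rotation-invariant prior against adaptive linear measurements is standard in information-based complexity (Traub et al., 1988).

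## 6 Conclusion

Distillation between BPE tokenizers does not require the teacher's probabilities on the student's vocabulary. Reducing both models to a common alphabet gives the same expected gradient, with additional noise that vanishes with the divergence. For log-linear students, the better of this method and SFT is minimax optimal, and the price of the mismatch is $\min\{D,1/\varepsilon\}$.

The results are theoretical, and we report no experiments. Optimality is in the worst case over pairs of a given delay, so a particular pair may be cheaper. Evaluations are counted per symbol, which for unrelated tokenizers means per byte. The upper bounds assume a teacher that generates valid encodings and supplies the training text. Guarantees for $\mathcal L_\gamma$ on human-written or student-generated text remain open.

## A Proof of Lemma 2

We claim that after $j$ of the $k$ merges, the partial encodings of $s$ and $ss'$ have the form $ef$ and $ef'$ with $|f|\le j$. For $j=0$, take $e=s$. The next scan acts identically on both sequences until it passes the end of $e$ or arrives at the last token of $e$. At that point at most $j+1$ tokens of the first sequence remain, and merging cannot increase their number. This proves the claim, and $D\le k+1$ follows.

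Since $\mathrm{enc}(x_{1:T_{h-1}})=t_{1:h-1}$, we have $\sigma_h\le T_{h-1}$. By Fact 1, removing the last token of $\mathrm{enc}(x_{1:\sigma_{h+1}})$ gives the encoding of a shorter prefix, and this encoding has $h-1$ tokens. Hence $\sigma_h<\sigma_{h+1}$.

Finally, $\mathrm{enc}(x_{1:\sigma_{h+D}})$ has $h+D-1$ tokens. By Definition 3, no continuation changes the first $h$ of them. Hence $\tau_h\le\sigma_{h+D}$. The symbols `EOS` and $\bot_t$ never merge, so they do not affect these arguments. ∎

## B Proof of Lemma 3

By scaling, assume $B=1$. Expectations are under $P$ unless marked, and sums range over $0\le i<n$. Put

$$\Delta_i=M_{i+1}-M_i,\qquad a_i=\mathbb E[\Delta_i\mid\mathcal F_i],\qquad Z_i=\mathbb E[M_n\mid\mathcal F_i]-M_i,\qquad \Gamma_i=Z_{i+1}-Z_i.$$

Then $Z_i=\mathbb E[\sum_{j\ge i}a_j\mid\mathcal F_i]$, $\|Z_i\|\le2$, $Z_n=0$ and $\mathbb E[\Gamma_i\mid\mathcal F_i]=-a_i$. Define the finite quantities

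$$\mathcal K=\mathbb E\sum\chi_i\kappa_i,\qquad W=\mathbb E\sum\|Z_i\|^2\|\Delta_i\|^2,\qquad U=88\,\mathcal K+W/88.$$

**Step 1 (Change of Measure).** For any $\mathcal F_i$-measurable vectors $c_i$ with $\|c_i\|\le\|Z_i\|$, we claim that

$$\mathbb E\sum\langle c_i,\Delta_i\rangle\le U.\tag{3}$$

Let $\xi=\langle c_i,\Delta_i\rangle/88$. Then $|\xi|\le1/2$, so $\xi-\xi^2\le\log(1+\xi)$. The Donsker–Varadhan inequality $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$, applied conditionally, gives

$$\mathbb E[\log(1+\xi)\mid\mathcal F_i]\le\kappa_i+\log\mathbb E_Q[1+\xi\mid\mathcal F_i]=\kappa_i.$$

Since $\xi=0$ when $\chi_i=0$, we obtain $\mathbb E\xi\le\mathbb E[\chi_i\kappa_i]+\mathbb E\xi^2$. Multiplying by $88$ and summing over $i$ proves (3).

**Step 2 (Two Consequences).** Take $c_i=Z_i$ in (3). Since $\|\sum a_i\|^2\le2\sum_i\langle a_i,\sum_{j\ge i}a_j\rangle$,

$$\mathbb E\Big\|\sum a_i\Big\|^2\le2\,\mathbb E\sum\langle Z_i,a_i\rangle\le2U.\tag{4}$$

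Since $\sum\|\Gamma_i\|^2=-\|Z_0\|^2-2\sum\langle Z_i,\Gamma_i\rangle$, we also have

$$\mathbb E\sum\|\Gamma_i\|^2\le2\,\mathbb E\sum\langle Z_i,a_i\rangle\le2U.\tag{5}$$

**Step 3 (Bounding $W$).** Let $\nu_i=\|M_i\|^2\in[0,1]$, so that $\|\Delta_i\|^2=\nu_{i+1}-\nu_i-2\langle M_i,\Delta_i\rangle$. Summation by parts and $Z_n=0$ give

$$\sum\|Z_i\|^2(\nu_{i+1}-\nu_i)\le-\sum\nu_{i+1}\big(\|Z_{i+1}\|^2-\|Z_i\|^2\big)\le-2\sum\nu_{i+1}\langle Z_i,\Gamma_i\rangle.$$

Write $\nu_{i+1}=\nu_i+(\nu_{i+1}-\nu_i)$. Using $|\nu_{i+1}-\nu_i|\le2\|\Delta_i\|$ and $\mathbb E[\Gamma_i\mid\mathcal F_i]=-\mathbb E[\Delta_i\mid\mathcal F_i]$, we get

$$W\le2\,\mathbb E\sum\langle\nu_iZ_i,\Delta_i\rangle+4\,\mathbb E\sum\|Z_i\|\|\Delta_i\|\|\Gamma_i\|+4\,\mathbb E\sum\big\langle-\tfrac12\|Z_i\|^2M_i,\Delta_i\big\rangle.$$

By (3), the first term is at most $2U$ and the third is at most $4U$. By Cauchy–Schwarz and (5), the second is at most $4\sqrt{2UW}\le W/2+16U$. Thus $W\le44U$.

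It follows that $U\le88\mathcal K+U/2$, so $U\le176\mathcal K$. Substituting into (4) proves the lemma. ∎

## C Proofs of Theorems 1 and 2

Fix $\theta$ and the prompt. Averaging over prompts at the end gives the stated bounds. We work on the runs of positive probability under $Q=Q_\theta$, and unmarked expectations are under $P$.

Let $\mathcal F_i$ be generated by the first $i$ symbols and $\mathcal G_h$ by the first $h$ tokens. Both filtrations eventually determine the run. In each of them, the local divergences of Lemma 3 therefore have expected sum $F$. The times $\sigma_h$ and $\tau_h$ are stopping times for $(\mathcal F_i)$.

### C.1 Decomposition over Tokens

Define

$$M_i^h=\mathbb E_Q[\psi_h\mid\mathcal F_i],\qquad A_h=\sum_i\mathbb E[M^h_{i+1}-M^h_i\mid\mathcal F_i],\qquad \mu_h=\mathbb E[\psi_h\mid\mathcal G_{h-1}],$$

and let $X_h=A_h-\mu_h$. All of these vanish for $h>H$.

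Clearly $g_\beta=-\sum_h\mu_h$. Differentiating the sum over runs that defines $Q^\gamma_\theta$ gives $\nabla\log Q^\gamma_\theta(x_{1:i})=\sum_hM^h_i$. Hence $\nabla\log Q_\theta^\gamma(x_{i+1}\mid x_{1:i})=\sum_h(M^h_{i+1}-M^h_i)$, and so $g_\gamma=-\sum_hA_h$. Therefore

$$g_\beta-g_\gamma=\sum_hX_h.$$

**Lemma 4.** *We have $M_i^h=0$ for $i\le\sigma_h$ and $M_i^h=\psi_h$ for $i\ge\tau_h$. Moreover, $X_h$ is $\mathcal F_{\tau_h}$-measurable and $\mathbb E[X_h\mid\mathcal F_{\sigma_h}]=0$.*

*Proof.* Take an atom of $\mathcal F_i$ on which $i\le\sigma_h$. By Lemma 2, the first $h-1$ tokens of each run in this atom cover its first $i$ symbols. The atom is therefore a union of atoms of $\mathcal G_{h-1}$. Since $\mathbb E_Q[\psi_h\mid\mathcal G_{h-1}]=0$, we get $M_i^h=0$ there. The same observation shows that $\mathcal F_{\sigma_h}\subseteq\mathcal G_{h-1}$.

For $i\ge\tau_h$, the symbols determine $t_{1:h}$, so $M_i^h=\psi_h$. Thus only the steps $\sigma_h\le i<\tau_h$ contribute to $A_h$. Both $A_h$ and $\mu_h$ are then $\mathcal F_{\tau_h}$-measurable.

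The difference $\psi_h-A_h$ is a sum of $P$-martingale differences from time $\sigma_h$ onward, so it has mean zero given $\mathcal F_{\sigma_h}$. The same holds for $\psi_h-\mu_h$, because $\mathcal F_{\sigma_h}\subseteq\mathcal G_{h-1}$. Subtracting gives the last claim. ∎

In particular, $\mathbb E[g_\gamma-g_\beta]=0$. For $h<h'$, the variable $X_h\mathbf 1\{\tau_h\le\sigma_{h'}\}$ is $\mathcal F_{\sigma_{h'}}$-measurable, so

$$\mathbb E\big[\langle X_h,X_{h'}\rangle\,\mathbf 1\{\tau_h\le\sigma_{h'}\}\big]=0.\tag{6}$$

### C.2 Proof of Theorem 1

Group the tokens into blocks $I_b=\{(b-1)D+1,\dots,bD\}$, and let $Y_b=\sum_{h\in I_b}X_h$. By (6) and $\tau_h\le\sigma_{h+D}$, the variables $Y_b$ and $Y_{b'}$ are orthogonal when $|b-b'|\ge2$. Separating even and odd blocks gives

$$\mathbb E\Big\|\sum_hX_h\Big\|^2\le2\sum_b\mathbb E\|Y_b\|^2\le4\sum_b\mathbb E\Big\|\sum_{h\in I_b}A_h\Big\|^2+4\sum_b\mathbb E\Big\|\sum_{h\in I_b}\mu_h\Big\|^2.\tag{7}$$

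Let $S_b=\sum_{h\in I_b}\psi_h$, so that $\|S_b\|\le B$. The $Q$-martingale $\mathbb E_Q[S_b\mid\mathcal F_i]$ has total drift $\sum_{h\in I_b}A_h$ under $P$. By Lemmas 2 and 4, it moves only at steps with

$$\sigma_{(b-1)D+1}\le i<\sigma_{(b+1)D+1}.$$

This event is $\mathcal F_i$-measurable, and each $i$ lies in at most two such windows. Lemma 3 therefore bounds the first sum on the right of (7) by $704B^2F$.

The $Q$-martingale $\mathbb E_Q[S_b\mid\mathcal G_h]$ has total drift $\sum_{h\in I_b}\mu_h$ and moves only at the tokens of $I_b$. Lemma 3 bounds the second sum by $352B^2F$. The total is $4(704+352)B^2F=4224B^2F$. ∎

### C.3 Proof of Theorem 2

The opening times increase strictly. For $h<h'$, the inequality $\sigma_{h'}<\tau_h$ therefore implies $h'-h<\ell_h$. Also, $X_h=0$ when $\ell_h=0$, by Lemma 4. Hence (6) gives

$$\mathbb E\Big\|\sum_hX_h\Big\|^2\le\mathbb E\sum_{h,h'\le H}\|X_h\|\|X_{h'}\|\,\mathbf 1\{|h-h'|<\max(\ell_h,\ell_{h'})\}.$$

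The pairs with $\max(\ell_h,\ell_{h'})\le L$ contribute at most $2L\sum_h\mathbb E[\|X_h\|^2\mathbf 1\{\ell_h\le L\}]$. On $\{\ell_h\le L\}$, the variable $A_h$ equals the total drift of $M^h$ stopped at time $\sigma_h+L$. Each step lies in at most $L$ of the windows $[\sigma_h,\sigma_h+L)$. Applying Lemma 3 in the two filtrations gives

$$\sum_h\mathbb E\big[\|A_h\|^2\mathbf 1\{\ell_h\le L\}\big]\le352G^2LF,\qquad\sum_h\mathbb E\|\mu_h\|^2\le352G^2F.$$

These pairs thus contribute at most $4L\cdot352(L+1)G^2F\le2816G^2L^2F$.

For the remaining pairs, note that $\|X_h\|\le3G\ell_h$. Charge each pair to a member with the larger lifetime. A token $h$ with $\ell_h>L$ is charged for at most $4\ell_h$ ordered pairs, each contributing at most $9G^2\ell_h^2$. This gives the second term. ∎

## D Proof of Theorem 3

**Second Moments.** Fix a run and a unit vector $v$. Put $f_h=\max_t|\langle v,\phi(z,t_{1:h-1},t)\rangle|$, so that $\sum_hf_h^2\le\Lambda$ by (2). The vector $\psi_h$ is the feature of $t_h$ minus its mean under the student. Hence $|\langle v,\psi_h\rangle|\le2f_h$, and Cauchy–Schwarz allows us to take $B^2=4D\Lambda$.

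The vector $\mu_h$ is the difference between the mean features under the converted teacher and under the student. Let $\kappa_h$ be the KL divergence between these two next-token distributions. Pinsker's inequality gives $|\langle v,\mu_h\rangle|\le f_h\sqrt{2\kappa_h}$. Thus $\|g_\beta\|^2\le2\Lambda\sum_h\kappa_h$ on every run. Together with Theorem 1, this yields

$$\mathbb E\|g_\beta\|^2\le2\Lambda F,\qquad\mathbb E\|g_\gamma\|^2\le CD\Lambda F,$$

where $C$ is an absolute constant.

Next, $g_{\rm SFT}=g_\beta-\sum_h(\psi_h-\mu_h)$. The terms of the sum are $P$-martingale differences. Each has second moment at most $\Lambda$, because (2) implies $\|\phi\|^2\le\Lambda$. Therefore

$$\mathbb E\|g_{\rm SFT}\|^2\le4\Lambda F+2H\Lambda.$$

**Convergence.** For a log-linear student, $F$ is convex. Suppose $g$ is unbiased, $\mathbb E\|g\|^2\le aF+b$ and $\eta\le1/a$. A projected step satisfies

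$$\mathbb E\|\theta_{j+1}-\theta^\star\|^2\le\mathbb E\|\theta_j-\theta^\star\|^2-2\eta\,\mathbb E[F(\theta_j)-F(\theta^\star)]+\eta^2\big(a\,\mathbb EF(\theta_j)+b\big).$$

Summing over $j$ and using convexity, the average iterate $\bar\theta$ satisfies

$$\mathbb EF(\bar\theta)\le2F(\theta^\star)+\frac{R^2}{\eta n}+\eta b.$$

The first term is at most $\varepsilon H/2$. For (a) and (b), we have $b=0$, and we take $\eta=1/a$ and $n=\lceil2aR^2/(\varepsilon H)\rceil$. For (c), we take $\eta=\varepsilon/(8\Lambda)$ and $n=\lceil32\Lambda R^2/(\varepsilon^2H)\rceil$. In each case $\mathbb EF(\bar\theta)\le\varepsilon H$ and the cost is at most $nH$. Rounding adds at most $H\le\Lambda R^2/\varepsilon$. ∎

## E Proof of Theorem 4

By rescaling the features, we may assume $\Lambda=1$. In each part we draw the teacher from a prior and bound the average loss. We may therefore fix the learner's random seed.

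We use one elementary estimate. Let $y\in\{\pm1\}$ have mean $p$, and let a predictor assign probability $(1+\hat p)/2$ to $y=1$. By Pinsker's inequality, its KL loss is at least $(p-\hat p)^2/2$. If the mean is equally likely to be $p$ or $p'$, the average loss is thus at least

$$(p-p')^2/8.\tag{8}$$

### E.1 Proof of Part (a)

Use the vocabularies of Section 4.4, and set

$$r=\Big\lfloor\min\Big\{\frac{D-5}4,\frac1{2304\,\varepsilon}\Big\}\Big\rfloor,\quad J=\Big\lfloor\frac{H-1}m\Big\rfloor,\quad\rho^2=\frac{12\varepsilon H}J,\quad K=\Big\lfloor\frac{R^2}{12\varepsilon H}\Big\rfloor.$$

Then $r,J,K\ge1$, and the delay is at most $4r+5\le D$. Also $H\le2Jm\le16rJ$, which gives $\rho^2\le192r\varepsilon\le1/12$. There are $K$ equally likely prompts. Each text consists of $J$ segments followed by `EOS`.

**The Student.** Under $\pi$, the first token of a segment is $(1,2)$ or $(1)$ with equal probability, and this choice fixes $y$. The remaining tokens follow the table in Section 4.4, with each $u_l$ uniform. In segment $j$ under prompt $z$, the token containing $u_l$ has feature $yu_l\,\mathbf e_{z,j,l}$, where the vectors $\mathbf e_{z,j,l}$ are orthonormal. All other features vanish. Each coordinate is used at most once on a run, so (2) holds with $\Lambda=1$.

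**The Teacher.** For each pair $(z,j)$, draw $w_{z,j}$ independently and uniformly from the sphere of radius $\rho$ in $\mathbb R^r$. The teacher's segments are independent. In a segment with vector $w$, the signs $u\in\{\pm1\}^r$ are uniform and $\mathbb E[y\mid u]=\tanh\langle w,u\rangle$. At contexts of probability zero, the teacher outputs `EOS`.

**Step 1 (The Promise).** Let $\theta^\star$ be the concatenation of the $w_{z,j}$. Then $\|\theta^\star\|^2=KJ\rho^2\le R^2$. In one segment,

$$P(u,y)=\frac{2^{-r-1}e^{y\langle w,u\rangle}}{\cosh\langle w,u\rangle},\qquad Q_{\theta^\star}(u,y)=\frac{2^{-r-1}e^{y\langle w,u\rangle}}{\prod_l\cosh w_l}.$$

We have $s^2/2-s^4/12\le\log\cosh s\le s^2/2$ for all real $s$. Also $\mathbb E\langle w,u\rangle^2=\rho^2$ and $\mathbb E\langle w,u\rangle^4\le3\rho^4$. The divergence per segment is therefore

$$\sum_l\log\cosh w_l-\mathbb E\log\cosh\langle w,u\rangle\le\rho^4/4.$$

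Hence $F(\theta^\star)\le J\rho^4/4=3\varepsilon H\rho^2\le\varepsilon H/4$.

**Step 2 (Informative Evaluations).** The teacher's answer depends on $\theta^\star$ only at a context of positive probability that ends just before the last token of a segment. Call such a context *informative*. Its evaluation reveals one number $\langle w_{z,j},u\rangle$.

The first $r+1$ teacher tokens of a segment fix $u$, and the next $r$ tokens are forced. An informative context and its $r$ nearest ancestors must all be evaluated, and each of these ancestors determines the informative context. Distinct informative contexts thus use disjoint sets of $r+1$ evaluations.

Suppose that the learner makes at most $KJr^2/8$ evaluations. Let $q_{z,j}$ count the informative ones that concern $w_{z,j}$. Then the average of $q_{z,j}$ over the $KJ$ pairs is at most $r/8$.

**Step 3 (The Posterior).** For each pair, write $w=w^\parallel+w^\perp$, where $w^\parallel$ is the projection onto the span of the vectors $u$ queried for that pair. Given the transcript, the vectors of different pairs are independent, each $w^\parallel$ is known, and each $w^\perp$ is uniform on a centered sphere in the orthogonal complement. This follows by induction. The next query is determined by the transcript, and conditioning a uniform point on a sphere on one coordinate leaves the other coordinates uniform on a sphere.

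When a query enlarges a span of dimension $i<r/2$, the conditional expected increase in $\|w^\parallel\|^2$ is $\|w^\perp\|^2/(r-i)\le2\rho^2/r$. An enlargement from dimension $i\ge r/2$ requires $q>r/2$. By Markov's inequality,

$$\mathbb E\|w^\parallel\|^2\le\frac{2\rho^2}r\,\mathbb Eq+\rho^2\Pr(q>r/2)\le\frac{4\rho^2}r\,\mathbb Eq.$$

At the end of the interaction, the average of $\mathbb E\|w^\perp\|^2$ over the pairs is therefore at least $\rho^2/2$.

**Step 4 (The Loss).** Expand $\mathrm{KL}(P\|\widehat Q)$ by the chain rule over symbols, and keep only the terms that predict a letter $y$. Consider segment $j$ under prompt $z$. Condition on the transcript and on all preceding symbols of the test text. These symbols involve only the vectors of other pairs and the uniform signs $u$. Consequently, $w$ and $w'=w^\parallel-w^\perp$ have the same conditional law. By (8), the expected loss at this letter is at least

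$$\tfrac18\,\mathbb E\big(\tanh\langle w,u\rangle-\tanh\langle w',u\rangle\big)^2.$$

The difference equals $2\langle w^\perp,u\rangle+\zeta$. The bounds $|\tanh s-s|\le|s|^3/3$ and $\mathbb E_u\langle w,u\rangle^6\le15\rho^6$, applied to both $w$ and $w'$, give $\mathbb E\zeta^2\le20\rho^6/3$. Using $(s+\zeta)^2\ge s^2/2-\zeta^2$, the loss is at least

$$\tfrac14\,\mathbb E\|w^\perp\|^2-\tfrac56\rho^6.$$

Summing over segments and averaging over prompts,

$$\mathbb E\,\mathrm{KL}(P\|\widehat Q)\ge J\Big(\frac{\rho^2}8-\frac{5\rho^6}6\Big)\ge\frac{J\rho^2}{10}>\varepsilon H.$$

The learner thus fails for some teacher. Success requires more than

$$\frac{KJr^2}8\ge\frac{R^2}{24\varepsilon H}\cdot\frac H{16r}\cdot\frac{r^2}8=\frac{R^2r}{3072\,\varepsilon}$$

evaluations, and $r=\Omega(\min\{D,1/\varepsilon\})$. ∎

### E.2 Proof of Part (b)

Now take $r=\lfloor\min\{(D-5)/4,(768\varepsilon)^{-1/2}\}\rfloor$ and $K=\lfloor R^2/(48\varepsilon H)\rfloor$. Define $J$, $\rho$ and the prior as before. Then $r\rho^2\le192r^2\varepsilon\le1/4$, so $|\langle w,u\rangle|\le1/2$. Let the teacher have $\mathbb E[y\mid u]=\langle w,u\rangle$. We choose features, independent of $w$, with which the student represents every such teacher exactly.

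For the token containing $u_l$, put

$$v=\frac y{\sqrt r}(u_1,\dots,u_l,0,\dots,0),\qquad w^{(l)}=\sqrt r\,(w_1,\dots,w_l,0,\dots,0),\qquad c_l=y\sum_{i\le l}w_iu_i.$$

Then $c_l=\langle w^{(l)},v\rangle$ and $c_{l-1}=\langle w^{(l-1)},v\rangle$. In a separate orthogonal subspace for each $(z,j,l)$, define

$$\phi=yu_l\bigoplus_{n\ge0}2^{-\frac{n+1}2}v^{\otimes n},\qquad\theta^\star_{z,j,l}=w_l\bigoplus_{n\ge0}2^{\frac{n+1}2}\frac{(-1)^n}{n+1}\sum_{i=0}^n(w^{(l)})^{\otimes i}\otimes(w^{(l-1)})^{\otimes(n-i)}.$$

Since $\|v\|\le1$, we have $\|\phi\|\le1$, so (2) holds with $\Lambda=1$. Since $\|w^{(l)}\|^2\le1/4$,

$$\|\theta^\star_{z,j,l}\|^2\le w_l^2\sum_{n\ge0}2^{n+1}4^{-n}=4w_l^2.$$

Hence $\|\theta^\star\|^2\le4KJ\rho^2\le R^2$. Only finitely many feature vectors occur, so projecting onto their span makes the dimension finite.

The power series of the logarithm, together with $c_l-c_{l-1}=yu_lw_l$, gives

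$$\langle\theta^\star,\phi\rangle=\sum_{n\ge0}\frac{(-1)^n}{n+1}\big(c_l^{n+1}-c_{l-1}^{n+1}\big)=\log\frac{1+c_l}{1+c_{l-1}}.$$

The student therefore chooses $u_l$ with probability $\frac12(1+c_l)/(1+c_{l-1})$. The product over $l$ telescopes, and

$$Q_{\theta^\star}(u,y)=2^{-r-1}\big(1+y\langle w,u\rangle\big)=P(u,y).$$

Steps 2 and 3 of Appendix E.1 apply unchanged. In Step 4, the two means differ by exactly $2\langle w^\perp,u\rangle$, so the expected divergence is at least $J\rho^2/4>\varepsilon H$. Success again requires more than $KJr^2/8=\Omega(R^2r/\varepsilon)$ evaluations. ∎

### E.3 Proof of Part (c)

This is Assouad's argument. Use no merges and $K=\lfloor R^2/(12\varepsilon H)\rfloor$ equally likely prompts. A text has $H-1$ letters $x_i\in\{\pm1\}$, followed by `EOS`. The base model is uniform, and letter $i$ has feature $x_i\mathbf e_{z,i}$. The teacher is $Q_{\theta^\star}$, where the coordinates of $\theta^\star$ are independent and uniform on $\{\pm\delta\}$, with $\delta^2=12\varepsilon$. Thus $\|\theta^\star\|\le R$ and $F(\theta^\star)=0$.

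Fix all coordinates except $(z,i)$. Let $\mathrm{TV}$ be the total variation distance between the laws of the learner's transcript under the two signs of this coordinate. Applying (8) to the common part of these laws, the expected loss at letter $i$ under prompt $z$ is at least $\frac12(1-\mathrm{TV})\tanh^2\delta$. If the average of $\mathrm{TV}$ over the coordinates and the prior is at most $1/2$, then

$$\mathbb E\,\mathrm{KL}(P\|\widehat Q)\ge\tfrac14(H-1)\tanh^2\delta>\varepsilon H,$$

because $H\ge2$ and $\tanh^2\delta\ge0.99\,\delta^2$.

With access to probabilities, each evaluation reveals at most one coordinate, and $\mathrm{TV}$ is at most the probability that the given coordinate is revealed. Success therefore requires more than $K(H-1)/2=\Omega(R^2/\varepsilon)$ evaluations.

With samples only, each text drawn for prompt $z$ adds at most $2\delta\tanh\delta\le2\delta^2$ to the KL divergence between the two transcript laws, in either direction. Average Pinsker's inequality over the two directions and apply Jensen's inequality. With $n$ texts in total, the average of $\mathrm{TV}$ is then at most $\delta\sqrt{n/K}$. Success requires $n>K/(48\varepsilon)$, that is, $nH=\Omega(R^2/\varepsilon^2)$ sampled tokens. ∎
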